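\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{A three-term approach to the mean square deviation of $l_0$-LMS in compressive sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given for the theorem of Jin, Gu and Mei on the steady-state mean square deviation and the step-size range of the $l_0$-least mean square ($l_0$-LMS) algorithm. The update of one coefficient is written as a sum of three orthogonal scalars, and the theorem follows by adding their powers. No matrix appears, and the Gaussian moment factoring theorem is replaced by the variance of a single square. As a separate complement, it is shown that for sparse signals the steady state, which the original theorem presupposes, exists throughout the step-size range, while the deviation diverges for every larger step-size.
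\end{abstract}

\section{Introduction}

\subsection{Overview of the Problem}

Compressive sensing (CS) seeks a sparse vector $\bs\in\mathbb{R}^N$ from $M$ noisy linear measurements. Jin, Gu and Mei \cite{JGM} treat this task as system identification. The rows of the sensing matrix are fed to an LMS filter, and a zero attraction term \cite{GJM} pulls the small coefficients toward the origin. Their main theorem \cite[Theorem 1]{JGM} concerns Gaussian measurements under the Independence Assumption. It expresses the steady-state mean square deviation (MSD) through the noise power and two moments of the attractor, and it gives the step-size range $0<\mu<2M/(N+2)$.

\subsection{Methods of Mean Square Analysis}

Earlier derivations of such results follow one of two routes.

\textbf{Matrix methods:} The classical analysis of LMS with Gaussian input \cite{HS,FW} propagates the $N\times N$ second moment matrix of the misalignment. The proof in \cite{JGM} is of this kind. It expands an outer product into nine terms, evaluates a fourth-order matrix moment by Gaussian moment factoring, specializes to white input and takes the trace. Related sparse filters are analyzed similarly in \cite{HC,JQG}. Su et al.\ \cite{SJGW} obtain a closed form for the MSD of $l_0$-LMS, but they need further assumptions, including Gaussian coefficients and weak attraction.

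\textbf{Scalar methods:} The energy conservation approach \cite{SAN} follows a squared norm instead. For filters with an attractor, the shortest calculation known to us is that of Chen, Gu and Hero \cite[Eqs.~(32)--(37)]{CGH}, made in order to compare regularized and standard LMS. They condition on the current coefficients and expand the squared norm. This leaves a cross term with the attractor and the fourth-order matrix moment $\E\{(\mathbf{I}-\mu\bx\bx\T)^2\}$, whose value is stated without derivation.\footnote{Equation (34) of the arXiv version has $N$ where Gaussian input gives $N+2$. This does not affect the comparison made there, but it is the constant that sets the step-size range.} For LMS without an attractor, Valeyre \cite[Proposition 1]{Val} squares the update of each coefficient and observes that correlations between coefficients drop out.

\subsection{Our Work}

We condition on the current coefficients as in \cite{CGH} and treat one coefficient at a time as in \cite{Val}. The simplification is to split the update \emph{before} squaring it. Once the contribution of the $i$th input is removed from the estimation error, the $i$th update becomes a sum of three orthogonal terms, and the attractor lies entirely in the constant one. Thus no random cross term has to be evaluated, and the fourth-order matrix moment, on which both \cite{JGM} and \cite{CGH} rest, is not needed. The proof invokes no earlier result and uses only the hypotheses of \cite{JGM}.

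Section 2 fixes the model. Section 3 states the theorem, a corollary and a complement on the existence of the steady state, and Section 4 concludes. The whole proof of the theorem of \cite{JGM} is Appendix A. Appendix B serves only the complement.

\section{The Algorithm and Its Model}

Let $d(n)=\bx\T(n)\bs+v(n)$ be the measurement taken with input $\bx(n)$ and noise $v(n)$. Starting from a fixed vector $\bw(0)$, which is $\mathbf{0}$ in \cite{JGM}, $l_0$-LMS computes
\begin{equation}\label{alg}
\bw(n+1)=\bw(n)+\mu e(n)\bx(n)+\kappa\bg(\bw(n)),\qquad
e(n)=d(n)-\bx\T(n)\bw(n).
\end{equation}
Here $\mu>0$, $\kappa\ge0$, and $\bg$ applies to each coefficient the function
\begin{equation}\label{attractor}
g(t)=\begin{cases}\alpha^2t-\alpha\,\mathrm{sgn}(t)& |t|\le 1/\alpha;\\ 0&\text{elsewhere},\end{cases}
\end{equation}
with $\alpha>0$ and $\mathrm{sgn}(0)=0$. The statistical model is that of \cite[Appendix B]{JGM}.

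\medskip
\noindent\textbf{Independence Assumption:} For each $n$, $\bw(n)$, $\bx(n)$ and $v(n)$ are mutually independent. The entries of $\bx(n)$ are i.i.d.\ $\mathcal{N}(0,1/M)$. The noise has a fixed distribution with mean zero and power $P_0<\infty$.
\medskip

Write $\bh(n)=\bw(n)-\bs$ for the misalignment and $\|\cdot\|$ for the $l_2$ norm, and put
\begin{equation}
D(n)=\E\{\|\bh(n)\|^2\},\quad
a(n)=\E\{\bh\T(n)\bg(\bw(n))\},\quad
b(n)=\E\{\|\bg(\bw(n))\|^2\}.
\end{equation}
As in \cite{JGM}, a \emph{steady-state} expectation involving the reconstruction $\hat\bs$ is the limit of the same expectation with $\bw(n)$ in place of $\hat\bs$. We presuppose only the limits of $a(n)$ and $b(n)$. That of $D(n)$ will follow.

\section{Convergence analysis}

\subsection{Steady-State Deviation and Step-Size}

The following is \cite[Theorem 1]{JGM}, together with the recursion to which its convergence condition refers.

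\begin{theorem}\label{main}
Under the Independence Assumption,
\begin{equation}\label{rec}
D(n+1)=\rho D(n)+f(n),\qquad \rho=1-\frac{2\mu}{M}+\frac{(N+2)\mu^2}{M^2},
\end{equation}
where $f(n)=2\kappa(1-\mu/M)a(n)+\kappa^2b(n)+N\mu^2P_0/M$ is bounded. This recursion is stable, that is, $|\rho|<1$, if and only if
\begin{equation}\label{cond}
0<\mu<\frac{2M}{N+2}.
\end{equation}
In that case $D(n)$ is bounded, and the MSD in steady state is
\begin{equation}\label{msd}
\E\{\|\hat\bs-\bs\|^2\}=C\left[2\kappa\Big(1-\frac{\mu}{M}\Big)a+\kappa^2b+\frac{N\mu^2}{M}P_0\right],
\end{equation}
where
\[
C=\frac{M^2}{2\mu M-(N+2)\mu^2},\qquad
a=\E\{(\hat\bs-\bs)\T\bg(\hat\bs)\},\qquad
b=\E\{\|\bg(\hat\bs)\|^2\}.
\]
\end{theorem}

Appendix A contains the proof. Since (\ref{cond}) implies $\mu<M$, inserting the upper bounds (\ref{bounds}) into the solution (\ref{solution}) found there gives an estimate that needs no steady state.

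\begin{corollary}
Under (\ref{cond}),
\begin{equation}
\limsup_{n\to\infty}D(n)\le C\left[2\kappa\Big(1-\frac{\mu}{M}\Big)\alpha\|\bs\|_1+N\kappa^2\alpha^2+\frac{N\mu^2}{M}P_0\right].
\end{equation}
\end{corollary}

This implies \cite[Corollary 1]{JGM}, which has $N+\alpha\|\bs\|_1$ in place of $\alpha\|\bs\|_1$.

\subsection{Existence of the Steady State}

Two questions are not examined in \cite{JGM}. A bounded $f(n)$ need not have a limit, and a negative $f(n)$ might keep $D(n)$ bounded even when $\rho\ge1$. The next result, which is not used for Theorem \ref{main}, excludes both possibilities. It covers the CS setting of \cite{JGM}, where $\kappa>0$, $\bw(0)=\mathbf{0}$ and $\bs$ is sparse and nonzero, with or without noise.

\begin{theorem}\label{extra}
Let the Independence Assumption hold. If $P_0=0$, suppose also that $\kappa>0$, that $\bs$ has a zero entry and that $\bw(0)\ne\bs$. Under (\ref{cond}), the distribution of $\bw(n)$ converges in total variation to that of a random vector $\hat\bs$, and $D(n)$, $a(n)$, $b(n)$ converge to the corresponding moments of $\hat\bs$. If $\mu\ge2M/(N+2)$, then $D(n)\to\infty$.
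\end{theorem}

The proof, in Appendix B, adapts the classical minorization and drift arguments for Markov chains \cite{MT}. These have been applied to stochastic gradient descent in, e.g., \cite{YBVE}.

\subsection{Some Comments}

\textbf{Comment 1:} Appendix A applies to any input with independent entries of mean zero, variance $1/M$ and fourth moment $q/M^2$. In Theorem \ref{main}, $N+2$ then becomes $N+q-1$, which equals $N$ for binary measurements. For standard LMS this dependence on the kurtosis is classical \cite{Gar}.

\textbf{Comment 2:} In practice the $M$ rows of one sensing matrix are reused cyclically. The Independence Assumption is an idealization of this procedure, here as in \cite{JGM}, and it cannot simply be dropped. With reused rows, $\bw(0)=\mathbf{0}$ and $\kappa=P_0=0$, the iterates never leave the row space, whereas (\ref{msd}) would predict exact recovery.

\section{Conclusion}

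The steady-state MSD and the step-size range of $l_0$-LMS both follow from one orthogonal decomposition of a scalar update. Under the same model, the range is exactly the set of step-sizes for which the MSD of a sparse reconstruction converges. Cyclic reuse of a fixed sensing matrix is not covered by this analysis.

\appendix

\section{Proof of Theorem \ref{main}}

\begin{proof}
Condition on $\bw(n)$, drop the time index, and write $\bh'=\bh(n+1)$ and $\bg=\bg(\bw)$. For each $i$, split the error as
\[
e=e_{-i}-h_ix_i,\qquad e_{-i}=v-\sum_{j\ne i}h_jx_j .
\]
Then $e_{-i}$ is independent of $x_i$, with mean zero and power $P_0+(\|\bh\|^2-h_i^2)/M$. The $i$th entry of (\ref{alg}) reads
\begin{equation}\label{three}
h_i'=\Big[\Big(1-\frac{\mu}{M}\Big)h_i+\kappa g_i\Big]
+\mu h_i\Big(\frac1M-x_i^2\Big)+\mu e_{-i}x_i .
\end{equation}
The three terms are orthogonal: the first is constant, the second is a function of $x_i$ with mean zero, and the third has mean zero given $x_i$. Since $x_i^2$ has variance $2/M^2$, their powers add up to
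\[
\E\{(h_i')^2\}=\Big[\Big(1-\frac{\mu}{M}\Big)h_i+\kappa g_i\Big]^2
+\frac{2\mu^2h_i^2}{M^2}+\frac{\mu^2}{M}\Big(P_0+\frac{\|\bh\|^2-h_i^2}{M}\Big).
\]
Summing over $i$ and noting that $\rho=(1-\mu/M)^2+(N+1)\mu^2/M^2>0$, we get
\begin{equation}\label{step}
\E\{\|\bh'\|^2\}=\rho\|\bh\|^2+
\underbrace{2\kappa\Big(1-\frac{\mu}{M}\Big)\bh\T\bg+\kappa^2\|\bg\|^2+\frac{N\mu^2}{M}P_0}_{F(\bh)} .
\end{equation}
The function $F$ is bounded, because $|g(t)|\le\alpha$ and $-1\le tg(t)\le0$ give
\begin{equation}\label{bounds}
-N-\alpha\|\bs\|_1\le(\bw-\bs)\T\bg\le\alpha\|\bs\|_1,\qquad\|\bg\|^2\le N\alpha^2 .
\end{equation}
Averaging (\ref{step}) over $\bw(n)$ yields (\ref{rec}), whose solution is
\begin{equation}\label{solution}
D(n)=\rho^nD(0)+\sum_{k=0}^{n-1}\rho^kf(n-1-k).
\end{equation}
As $1-\rho=\mu[2M-(N+2)\mu]/M^2$, we have $|\rho|<1$ exactly under (\ref{cond}), and then $\sum_{k\ge0}\rho^k=C$. In that case (\ref{solution}) is bounded. When $a(n)\to a$ and $b(n)\to b$, it tends to $C\lim_n f(n)$ by dominated convergence, which is (\ref{msd}).
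\end{proof}

\section{Proof of Theorem \ref{extra}}

\begin{proof}
The distribution $\pi_n$ of $\bh(n)$ is that of the Markov chain with step
\[
\bh'=\bh+\kappa\bg+\mu(v-\bx\T\bh)\bx,\qquad \bg=\bg(\bs+\bh),\qquad \|\kappa\bg\|\le G:=\kappa\alpha\sqrt N .
\]
If $P_0>0$, let $\Omega=\mathbb{R}^N$. If $P_0=0$, say $s_1=0$, and let $\Omega=\{\bh:h_1\ne0\}$. In the latter case $h_1'$ is a nonconstant polynomial in $\bx$ whenever $\bh\ne\mathbf{0}$, so it is nonzero almost surely. In both cases $\pi_n(\Omega)=1$ for $n\ge1$.

\emph{Step 1: For each $\tau>0$ there is $p>0$ such that, from any $\bh\in\Omega$, the norm exceeds $\tau$ after two steps with probability at least $p$.}

Let $P_0>0$. The values of $\bh'$ at $\bx$ and at $-\bx$ have the same distribution and differ by $2\mu v\bx$. Hence, for every $\bh$,
\[
\Prob\{\|\bh'\|>\tau\}\ge\tfrac12\Prob\{\mu|v|\|\bx\|>\tau\}>0 .
\]

Let $P_0=0$ and $0<c\le1/\alpha$. If $\bh\in\Omega$ and $\|\bh\|<c$, the first entry of the attractor gives
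\[
\|\bh'\|\ge\kappa\alpha(1-\alpha c)-c(1+\mu\|\bx\|^2).
\]
Fix $c$ so small that this exceeds $c$ with probability at least $1/2$. If $\|\bh\|\ge c$, projecting on $\bu=\bh/\|\bh\|$ gives $\|\bh'\|\ge c|1-\mu(\bx\T\bu)^2|-G$. This bound exceeds any given level with a positive probability that does not depend on $\bh$. So the first step passes $c$, and the second passes $\tau$, with probabilities bounded below.

\emph{Step 2: Let $\nu$ be the uniform distribution on the unit ball. For each $R$ there is $\varepsilon\in(0,1)$ such that, from any $\bh\in\Omega$ with $\|\bh\|\le R$, the distribution after three steps is at least $\varepsilon\nu$.}

Take $\tau=G+2$. By Step 1, (\ref{step}) and Markov's inequality, there is $R'$ such that two steps lead to the shell $\tau\le\|\bh\|\le R'$ with probability at least $p/2$. Fix $\bh$ in this shell and a noise value with $|v|\le\sqrt{P_0}$, an event of positive probability. For $\|\bz\|\le1$, the vector $\by=\bz-\bh-\kappa\bg$ satisfies $\bh\T\by\le-1$. The input $\bx=t\by$ produces $\bh'=\bz$ when
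\[
\mu t(v-t\,\bh\T\by)=1,
\]
and by continuity this equation has a root in $[0,\sqrt{P_0}+\mu^{-1/2}]$. Thus the map $\bx\mapsto\bh'$ sends a fixed ball $U$ onto a set containing the unit ball. On $U$ it has a Lipschitz constant $L$ independent of the chosen $\bh$ and $v$. The preimage in $U$ of a Borel subset $S$ of the unit ball therefore has volume at least $L^{-N}\mathrm{vol}(S)$. The claim follows, since the density of $\bx$ is bounded below on $U$.

\emph{Step 3: Convergence under (\ref{cond}).}

Let $\eta>0$. As $D(n)$ is bounded, there is a ball outside which every $\pi_n$ has mass at most $\eta$. Take $\varepsilon$ from Step 2 for this ball. For $m,n\ge1$, let $\delta_n$ be the common mass of the positive and negative parts of $\pi_{n+m}-\pi_n$. These parts are dominated by $\pi_{n+m}$ and $\pi_n$, so each has mass at least $\delta_n-\eta$ in the ball. After three steps both dominate $\varepsilon\max\{\delta_n-\eta,0\}\nu$, which cancels in their difference. Hence
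\[
\delta_{n+3}-\eta\le(1-\varepsilon)(\delta_n-\eta),
\]
and $\delta_n\le\eta+(1-\varepsilon)^{\lfloor(n-1)/3\rfloor}$ for all $m$. So $\pi_n$ is a Cauchy sequence in total variation. Its limit $\pi$ is invariant and, by truncation, has second moment at most $\sup_nD(n)$. Let $\hat\bs-\bs$ have distribution $\pi$. By (\ref{bounds}), $a(n)$ and $b(n)$ converge to the corresponding moments of $\hat\bs$. Averaging (\ref{step}) over $\pi$ shows that $\hat\bs$ satisfies (\ref{msd}), and $D(n)$ tends to the same value by Theorem \ref{main}.

\emph{Step 4: Divergence for $\mu\ge2M/(N+2)$, that is, $\rho\ge1$.}

By rotation invariance, $r=\E\{\|\bu-\mu(\bx\T\bu)\bx\|\}$ is the same for all unit vectors $\bu$. The random variable inside is not constant, and its mean square is $\rho$ by (\ref{step}) with $\kappa=P_0=0$. Thus $r<\sqrt\rho$. The triangle inequality gives $\E\{\|\bh'\|\}\le r\|\bh\|+G+\mu\E\{|v|\|\bx\|\}$. For $V(\bh)=\|\bh\|^2-\|\bh\|$, (\ref{step}) then yields a constant $B$ such that
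\[
\E\{V(\bh')\}-V(\bh)\ge(\rho-1)\|\bh\|^2+(1-r)\|\bh\|-B .
\]
Either $\rho>1$, or $\rho=1$ and $r<1$. So there is $\tau\ge1$ such that the right side is at least $1$ for $\|\bh\|>\tau$. The function $Z=\max\{V-\tau^2+\tau,0\}$ vanishes exactly for $\|\bh\|\le\tau$, whence
\[
\E\{Z(\bh')\}\ge Z(\bh)+\mathbf{1}\{\|\bh\|>\tau\}.
\]
Since $0\le Z(\bh)\le\|\bh\|^2$, summing and applying Step 1 gives
\[
D(n)\ge\sum_{k=0}^{n-1}\Prob\{\|\bh(k)\|>\tau\}\ge(n-3)p\to\infty .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{JGM} J.~Jin, Y.~Gu, and S.~Mei, ``A stochastic gradient approach on compressive sensing signal reconstruction based on adaptive filtering framework,'' \emph{IEEE J. Sel. Topics Signal Process.}, 4(2):409--420, 2010. arXiv:1303.2257.

\bibitem{GJM} Y.~Gu, J.~Jin, and S.~Mei, ``$l_0$ norm constraint LMS algorithm for sparse system identification,'' \emph{IEEE Signal Process. Lett.}, 16(9):774--777, 2009.

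\bibitem{HS} L.~L.~Horowitz and K.~D.~Senne, ``Performance advantage of complex LMS for controlling narrow-band adaptive arrays,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, 29(3):722--736, 1981.

\bibitem{FW} A.~Feuer and E.~Weinstein, ``Convergence analysis of LMS filters with uncorrelated Gaussian data,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, 33(1):222--230, 1985.

\bibitem{HC} T.~Hu and D.~B.~Chklovskii, ``Sparse LMS via online linearized Bregman iteration,'' arXiv:1210.0563, 2012.

\bibitem{JQG} J.~Jin, Q.~Qu, and Y.~Gu, ``A robust zero-point attraction LMS algorithm on near sparse system identification,'' arXiv:1303.2255, 2013.

\bibitem{SJGW} G.~Su, J.~Jin, Y.~Gu, and J.~Wang, ``Performance analysis of $l_0$ norm constraint least mean square algorithm,'' \emph{IEEE Trans. Signal Process.}, 60(5):2223--2235, 2012.

\bibitem{SAN} A.~H.~Sayed, T.~Y.~Al-Naffouri, and V.~H.~Nascimento, ``Energy conservation in adaptive filtering,'' in \emph{Nonlinear Signal and Image Processing: Theory, Methods, and Applications}, CRC Press, pp.~1--35, 2003.

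\bibitem{CGH} Y.~Chen, Y.~Gu, and A.~O.~Hero, ``Regularized least-mean-square algorithms,'' arXiv:1012.5066, 2010.

\bibitem{Val} S.~Valeyre, ``Critical step size of stochastic gradient descent for a linear neuron: an exact solution and the role of the input spectrum,'' arXiv:2611.30880, 2026.

\bibitem{MT} S.~Meyn and R.~L.~Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd ed., Cambridge University Press, 2009.

\bibitem{YBVE} L.~Yu, K.~Balasubramanian, S.~Volgushev, and M.~A.~Erdogdu, ``An analysis of constant step size SGD in the non-convex regime: asymptotic normality and bias,'' arXiv:2006.07904, 2020.

\bibitem{Gar} W.~A.~Gardner, ``Learning characteristics of stochastic-gradient-descent algorithms: a general study, analysis, and critique,'' \emph{Signal Processing}, 6(2):113--133, 1984.

\end{thebibliography}

\end{document}
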